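# When Is There No Free Lunch for Approximate MCMC? A Short Proof and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Johndrow, Pillai and Smith bounds the spectral gap of a subsampling Markov chain whose target is sensitive to the data it has not used. We show that this theorem cannot be proved at its intended strength. Its printed hypotheses are contradictory, and once an evident misprint is repaired, an exact sampler for linear regression is a counterexample. We then strengthen one hypothesis and prove the original bound, with the constants of the original argument, in about half a page. A second short argument covers arbitrary adaptive subsampling, at the price of an additional term that cannot be removed.

## 1. Introduction

Subsampling makes each step of an MCMC algorithm cheap, but it may increase the number of steps required. The main abstract result of Johndrow, Pillai and Smith [1, Theorem 3.7] quantifies this trade-off. Suppose that an accurate chain has used only part of a size-$n$ dataset after $s$ steps, and that resampling the rest moves the posterior by at least an inverse polynomial in $n$. The theorem asserts that the spectral gap is then $O(\log(n)/s)$.

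This note began as an attempt to simplify the proof. We do not prove the intended statement in full, because it is false. Our findings are as follows.

1. **As printed, the theorem is vacuously true.** A misprinted index makes its hypotheses contradictory (Remark 3.3).
2. **As intended, it is false.** An exact reversible chain can satisfy every hypothesis and have spectral gap at least $1/\sqrt2$ (Theorem 4.1).
3. **It is true when the unused data are specified in advance.** This is our main result, Theorem 3.4. Its complete proof is Appendix A.
4. **It is also true for adaptively chosen data if the fluctuations are large enough** and are detected by one test function (Theorem 3.5, for reversible chains).

A toy example shows what separates the second case from the third. An algorithm that returns one uniformly chosen data point ignores almost all the data on each run. Yet the law of its output is the empirical distribution, which depends on every data point.

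### 1.1. Closely Related Work, Different Conclusions

The idea of coupling chains on two datasets and then applying the triangle inequality and a warm start belongs to [1]. It is a form of Le Cam's two-point method. Conditioning on a fixed block of data also appears there, in the informal sketch of the first arXiv version.

We keep these ideas and discard the disintegration of the driving randomness over the set of used indices. That step occupies most of the proof in [1, Appendix A], and it is where the proof fails (Remark 4.2).

Pillai, Smith and Zaman [2] give a short coupling proof of a related lower bound. It concerns stochastic gradient Langevin dynamics for exponential families, rather than general chains with control variates, and our counterexamples do not bear on it. We know of no other proof of, or counterexample to, the theorem of [1].

### 1.2. Literature Review

The ingredients of our counterexamples are known. Poisson thinning is due to Lewis and Shedler [3], and it is used for exact rejection sampling in [4]. Cornish et al. [5] and Prado, Nemeth and Sherlock [6] combine it with expansions about the mode to obtain exact subsampling Metropolis–Hastings chains. Bierkens, Fearnhead and Roberts [7] argue that similar control variates make the zig-zag process super-efficient. Our contribution here is to choose a chain whose gap is explicit and to verify the hypotheses of [1] for it.

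The proof of Theorem 3.5 uses the standard fact that the leaves of a decision tree partition its inputs into subcubes; see [8, Chapter 3].

### 1.3. Paper Guide

Section 2 fixes notation, Section 3 states the positive results, and Section 4 gives the counterexamples. Section 5 discusses what remains of the applications in [1]. The appendices contain the deferred proofs, none of which uses a result of [1]. Numbered references to [1] are to its revised version.

## 2. Notation and Setting

### 2.1. Probability Notation

All spaces are standard Borel, and all sets and maps are taken to be measurable. We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for total variation distance, and we usually suppress dependence on $n$.

Let $Z$ be a random dataset with $n$ rows, and let $H(Z)$ be the precomputed control variates. For $M\subset[n]$, the *$M$-fibre* of a dataset $z$ is
$$\mathcal A(M,z)=\{z' : z'_M=z_M,\ H(z')=H(z)\}.$$
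Let $Q_{M,z}$ be the conditional law of $Z$ on this fibre. Then
$$\mathbb P[Z\in E]=\mathbb E[Q_{M,Z}(E)]. \tag{2.1}$$

### 2.2. Convergence Rates and MCMC

A dataset $z$ determines a posterior $\Pi_z$ and a kernel $K_z$, with stationary law $\mu_z$ and geometric convergence rate $\lambda_z\in[0,1]$. For reversible kernels, $\lambda_z$ is the absolute spectral gap. The chain starts from a law $\mu^*_{H(z)}$, and its law at time $t$ is $P_z^t=\mu^*_{H(z)}K_z^t$.

### 2.3. Using Data

We follow [1, Definition 3]. Write the chain as $X_{t+1}=\zeta_{U_t}(X_t,z)$ with i.i.d. driving variables $U_t$, and put $M_{-1}=\emptyset$.

Call $I\subset[n]\setminus M_{t-1}$ a *witness at time $t$* if two datasets in $\mathcal A(M_{t-1},z)$ agree outside $I$ and give different values of $\zeta_{U_t}(X_t,\cdot)$. Witnesses are necessarily nonempty. The set $M_t=M_t(z)$ of indices *used by time $t$* is the union of $M_{t-1}$ and all inclusion-minimal witnesses at time $t$.

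## 3. General Theorems

### 3.1. Large Fluctuations

Fix $\delta=\delta_n>0$, an integer $s=s_n\ge1$, constants $C_2>0$ and $c_2\ge0$, and sequences $\omega_1,\dots,\omega_4\to0$. Fix also a set $\mathcal G$ of datasets and a nonempty family $\mathcal M$ of subsets of $[n]$.

**Assumption 3.1.** For every $z\in\mathcal G$ and $M\in\mathcal M$, with $Z',Z''$ drawn independently from $Q_{M,z}$:

- **(a)** $\mathbb P\big[\|\Pi_{Z'}-\Pi_{Z''}\|>\delta\big]>1-\omega_1$.
- **(b)** $\mathbb P\big[\|\mu_{Z'}-\Pi_{Z'}\|<\tfrac14\|\Pi_{Z'}-\Pi_{Z''}\|\big]>1-\omega_2$.
- **(c)** $\mathbb P\big[\|P^t_{Z'}-\mu_{Z'}\|\le C_2n^{c_2}(1-\lambda_{Z'})^t\big]>1-\omega_3$ for each $t$.
- **(d)** $\mathbb P[M_s(z)\in\mathcal M]>1-\delta/32$.

**Assumption 3.2.** $\mathbb P[Z\in\mathcal G]>1-\omega_4$.

With $\delta=C_1n^{-c_1}$, these are the hypotheses of [1, Theorem 3.7]. That paper also asks that $s<C_0n^{c_0}$ for some $c_0\in(0,1)$. It further requires the chain to be *subsampling*: with probability tending to one, it needs at least $C_0n^{c_0}$ steps to use a prescribed number $m(n)$ of points. Our positive results need neither condition.

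The conclusion claimed in [1] is that, with probability tending to one,
$$-\log(1-\lambda_Z)\le\frac{c_1+c_4}{2s}\log n. \tag{3.1}$$
The constant $c_4$ is not defined there.

**Remark 3.3 (The Printed Hypothesis).** We have stated (b) as it is explained in [1, Section 2.4] and used in [1, Appendix A]. The printed assumption has $\|\mu_{Z'}-\Pi_{Z''}\|$ on the left. No chain satisfies that version once $\omega_2<1/6$.

To see this, draw three independent datasets from $Q_{M,z}$. Write $\mu_i,\Pi_i$ for their measures, and put $d_{ij}=\|\Pi_i-\Pi_j\|$. With positive probability, $\|\mu_i-\Pi_j\|<d_{ij}/4$ for all six ordered pairs. Label the datasets so that $d_{23}$ is the largest distance. The triangle inequality through $\mu_1$ then gives $d_{23}<(d_{12}+d_{13})/4\le d_{23}/2$, which is impossible.

### 3.2. Main Abstract Theorem

We replace (d) by the following condition.

- **(d′)** There is a deterministic $M^*\in\mathcal M$ such that $\mathbb P[M_s(z)\subset M^*]>1-\delta/32$ for all $z\in\mathcal G$.

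If $\mathcal M$ has a largest element, then (d′) follows from (d), so no hypothesis is added in that case. Throughout the paper, put
$$\eta=\sqrt{\omega_1+2\omega_2}.$$

**Theorem 3.4.** *Suppose that (d′) and Assumption 3.2 hold, and that (a)–(c) hold for $M=M^*$. Then, with probability at least $1-\eta-\omega_3-\omega_4$,*
$$(1-\lambda_Z)^s>\frac{\delta}{8C_2n^{c_2}}. \tag{3.2}$$
*In particular, if $\delta=C_1n^{-c_1}$, then (3.1) holds with this probability for any fixed $c_4>c_1+2c_2$ and all large $n$.*

*Proof.* See Appendix A. ∎

Inequality (3.2) is the final inequality of [1, Appendix A], with the same constants. Reversibility is not required.

### 3.3. Adaptively Chosen Data

We can instead keep (d) for an arbitrary family $\mathcal M$, provided that the fluctuations are visible in a posterior expectation. For each value $h$ of the control variates, fix a test function $\varphi_h$ with values in $[0,1]$.

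**Theorem 3.5.** *Let the kernels be reversible. Suppose that (a) and (b) hold with $\|\nu\|$ replaced by $|\nu(\varphi_{H(z)})|$, that (c) holds for at least one $M\in\mathcal M$, and that (d) and Assumption 3.2 hold. Then for every $L>0$,*
$$\lambda_Z\le\frac{2(c_2+1)\log n+L\delta^{-2}}{s}, \tag{3.3}$$
*except with probability at most $\eta+\omega_3+\omega_4+\delta/32+C_2/n+16/L$.*

*Proof.* See Appendix B. ∎

If $\delta\to0$ and $\delta^2\log n\to\infty$, we may take $L=\delta^2\log n$. This gives $\lambda_Z\le(2c_2+3)\log(n)/s$ with probability tending to one, which is the order claimed in [1].

### 3.4. Application for Bounded Minibatches

**Corollary 3.6.** *Let the data be i.i.d. $N(\theta_0,1)$, with a standard Gaussian prior on the mean and no control variates. Let $K_z$ be any $\Pi_z$-reversible kernel that uses at most $r\le n/4$ new points per step, chosen in any way. Then, with probability tending to one,*
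$$\frac r{\lambda_Z}\ge\frac{n}{30\log n}.$$

*Proof.* Here $\Pi_z=N(m_z,1/(n+1))$, where $m_z=\sum_i z_i/(n+1)$. Let $\mathcal G$ contain all datasets, let $\mathcal M=\{M:|M|\le n/2\}$, and let $s=\lfloor n/(2r)\rfloor-1\ge n/(6r)$. Then (d) holds.

For $\varphi(\theta)=(1+\cos(\sqrt n\,\theta))/2$ we have
$$\Pi_z(\varphi)=\tfrac12+\tfrac12e^{-n/(2n+2)}\cos(\sqrt n\,m_z).$$
Given $Z_M$, the phase $\sqrt n\,m_Z$ is Gaussian with variance in $[1/8,1]$, so its density modulo $2\pi$ is uniformly bounded. Hence the test-function form of (a) holds with $\delta=(\log n)^{-1/4}$. Condition (b) follows because $\mu_z=\Pi_z$.

Take $\mu^*=N(\theta_0,1/(n+1))$. With probability tending to one,
$$\|d\mu^*/d\Pi_Z\|_{L^2(\Pi_Z)}^2=e^{(n+1)(m_Z-\theta_0)^2}\le n.$$
Cauchy–Schwarz and the definition of the spectral gap now give (c) for $M=\emptyset$, with $C_2=c_2=1$. Apply Theorem 3.5 with $L=\delta^2\log n$. ∎

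## 4. Non-Examples: Exact Chains with Control Variates

### 4.1. Linear Regression

Let $z_i=(x_i,y_i)$, where $x_i>0$, $x_i^2\sim\mathrm{Unif}[1,2]$ and $y_i\mid x_i\sim N(\theta x_i,1)$. The prior is $N(0,1)$ and the true parameter is $0$. The only control variate is the posterior mode:
$$S=1+\sum_i x_i^2,\qquad h=H(z)=\frac1S\sum_i x_iy_i,\qquad \Pi_z=N(h,1/S).$$

One step of the chain is as follows.

1. Draw $\xi\sim N(0,1)$, and then $N\sim\mathrm{Poisson}\big(n\xi^2/(2n+2)\big)$.
2. For $k\le N$, independently draw $J_k\sim\mathrm{Unif}([n])$ and $R_k\sim\mathrm{Unif}[1,2]$.
3. If $R_k<x_{J_k}^2$ for some $k$, stay. Otherwise move to $h+\xi/\sqrt{n+1}$.

**Theorem 4.1.** *This chain is reversible, with $\mu_z=\Pi_z$ and $\lambda_z\ge1/\sqrt2$ for every $z$. It is a subsampling algorithm. For all large $n$, it satisfies Assumptions 3.1 and 3.2 with*
$$\delta=n^{-2},\qquad s=\lfloor\sqrt n\rfloor,\qquad \mathcal M=\{M:|M|\le n/2\}.$$
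*Consequently (3.1) fails for every value of $c_4$.*

*Proof.* See Appendix C. ∎

Families $\mathcal M$ of this form are the ones used in [1, Sections 3.3 and 3.4]. The proof verifies (a) and (b) with a single test function, so it also shows that the term $L\delta^{-2}$ cannot be deleted from (3.3).

**Remark 4.2 (Where the Original Proof Fails).** The argument in [1, Appendix A] starts from a coupling inequality for a *fixed* pair of datasets. It later substitutes a pair drawn from the fibre of the set $M_s$ that the chain actually used. The two runs do then agree. However, this pair depends on the driving variables. Conditionally on the pair, those variables need not have their original law, so the runs need not have the laws $P^s_z$ that appear in the inequality.

### 4.2. Logistic Regression

The principal application in [1], its Theorem 1, concerns logistic regression in fixed dimension $d$, with the MLE as control variate. The covariates are i.i.d. and bounded, and they have a density. That theorem asserts a lower bound of order $n/\log n$ on the cost $m/(\lambda_Z\tau_Z(m))$, where $m=n-d-1$. Here $\tau_z(m)$ is the time for which, from every starting point, the chain uses fewer than $m$ points with probability at least $1-n^{-2}$.

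In the next statement only, we count a point as used when it is read. This count is treated in [1, Remark 2.6] as an upper bound for the count of Section 2.3.

**Proposition 4.3.** *In this setting, with a standard Gaussian prior, there is a reversible chain with the following property. Almost surely, for all large $n$, it is exact, it satisfies $\|K_Z^t(\theta,\cdot)-\Pi_Z\|\le(1-\lambda_Z)^t$ for all $\theta$ and $t$, and its cost is $O((\log n)^{d+3})$.*

*Proof.* See Appendix D. ∎

## 5. Discussion

Polynomially small fluctuations force slow mixing when the chain avoids a fixed block of data. They do not do so when the chain merely reads few points. In particular, our theorems do not restore the logistic regression bound of [1], and Proposition 4.3 shows that this bound fails as a statement about data access. As in [1], the cost excludes computing the control variates, which still requires reading all the data.

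The family in [1, Proposition 5.2] does have a largest element. However, (d) is verified there after relabelling the data by a permutation that depends on the run. This does not establish (d′) for a fixed labelling, so that proposition cannot be combined with Theorem 3.4.

We have not shown that the exponent of $\delta$ in (3.3) is optimal.

## Appendix A. Proof of Theorem 3.4

**Lemma A.1.** *Run the chains for $z$ and $z'\in\mathcal A(M,z)$ with the same starting point and driving variables. If $M_s(z)\subset M$, then their states and used sets agree through time $s$.*

*Proof.* Suppose that $X_t$ and $M_{t-1}$ agree, where $t\le s$. Then $\mathcal A(M_{t-1},z)=\mathcal A(M_{t-1},z')$, so the sets $M_t$ agree. If the next states differed, $[n]\setminus M$ would be a witness. It would then contain a minimal witness, contradicting $M_t\subset M$. The lemma follows by induction. ∎

**Lemma A.2.** *Suppose that (a) and (b) hold for $Q=Q_{M,z}$ and some seminorm $\|\cdot\|$. If $\|\mu_{z'}-\mu_{z''}\|\le\delta/2$ for all $z',z''\in E$, then $Q(E)\le\eta$.*

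*Proof.* Apply (a), and apply (b) in both orders. With probability at least $1-\eta^2$,
$$\|\mu_{Z'}-\mu_{Z''}\|\ge\tfrac12\|\Pi_{Z'}-\Pi_{Z''}\|>\delta/2.$$
This excludes the event $\{Z',Z''\in E\}$, which has probability $Q(E)^2$. ∎

*Proof of Theorem 3.4.* Let
$$F=\{z\in\mathcal G:\|P^s_z-\mu_z\|\le\delta/8\}.$$
If $z,z'\in F$ lie in the same $M^*$-fibre, then Lemma A.1 and (d′) give $\|P_z^s-P_{z'}^s\|\le\delta/32$. Hence
$$\|\mu_z-\mu_{z'}\|\le\delta/8+\delta/32+\delta/8<\delta/2.$$
Applying Lemma A.2 on each fibre that meets $\mathcal G$, and then (2.1), gives $\mathbb P[Z\in F]\le\eta$.

Also by (2.1), the datasets in $\mathcal G$ that violate the inequality in (c) at $t=s$ have probability at most $\omega_3$. Thus, with probability at least $1-\eta-\omega_3-\omega_4$,
$$\delta/8<\|P_Z^s-\mu_Z\|\le C_2n^{c_2}(1-\lambda_Z)^s.$$
This is (3.2), and taking logarithms gives (3.1). ∎

## Appendix B. Proof of Theorem 3.5

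Let $b=\lceil s/2\rceil$, and let $Y$ be the average of $\varphi_{H(z)}(X_t)$ over the $T\ge s/2$ times $b\le t\le s$. Call a run *accurate* if $|Y-\mu_z(\varphi_{H(z)})|\le\delta/4$.

**Accurate runs are rare.** Generate $X_0$ from $H(Z)$ and an independent uniform variable. Condition on that variable and on all the $U_t$, which leaves the law of $Z$ unchanged.

By Lemma A.1, each set $\{z:M_s(z)=M\}$ is a union of $M$-fibres, and $Y$ is constant on each of those fibres. For $M\in\mathcal M$, Lemma A.2 therefore shows that the datasets in $\mathcal G$ giving accurate runs have conditional probability at most $\eta$ on each such fibre. Summing over $M$ and removing the conditioning,
$$\mathbb P[Z\in\mathcal G,\ M_s\in\mathcal M,\ \text{the run is accurate}]\le\eta\sum_{M\in\mathcal M}\mathbb P[M_s=M]\le\eta. \tag{B.1}$$

**A large gap makes accurate runs likely.** Fix $z\in\mathcal G$ that violates (3.3) and satisfies the inequality in (c) at $t=b$. Then
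$$\|P_z^b-\mu_z\|\le C_2n^{c_2}e^{-\lambda_zs/2}\le C_2/n.$$
For the stationary chain, the lag-$k$ covariance of $\varphi_{H(z)}$ is at most $(1-\lambda_z)^k/4$. Hence, under stationarity,
$$\operatorname{Var}(Y)\le\frac1{2T\lambda_z}\le\frac1{s\lambda_z}\le\frac{\delta^2}L.$$
By Chebyshev's inequality and (d), the actual run is accurate and has $M_s\in\mathcal M$, except with probability at most $16/L+C_2/n+\delta/32$.

Finally, the probability that $Z$ lies outside $\mathcal G$ or violates the inequality in (c) at $t=b$ is at most $\omega_3+\omega_4$. Adding these error probabilities to (B.1) proves the theorem. ∎

## Appendix C. Proof of Theorem 4.1

**The kernel and condition (c).** Given $\xi$, the number of $k$ with $R_k<x_{J_k}^2$ is Poisson with mean
$$\frac{n\xi^2}{2(n+1)}\cdot\frac1n\sum_i(x_i^2-1)=\frac{\xi^2(S-n-1)}{2(n+1)}.$$
The sub-probability density of an accepted move to $\theta'$ is therefore
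$$\sqrt{\frac{n+1}{2\pi}}\;e^{-(n+1)(\theta'-h)^2/2}\;e^{-(S-n-1)(\theta'-h)^2/2}.$$
This is $p$ times the density of $\Pi_z$, where $p=\sqrt{(n+1)/S}\ge1/\sqrt2$. Thus
$$K_z=(1-p)\,\mathrm{Id}+p\,\Pi_z.$$
The kernel is reversible and exact, and its gap is $p$. Condition (c) holds from any starting law, with $C_2=c_2=1$.

**Only sampled indices are used.** Let $I$ be a minimal witness, exhibited by datasets $z',z''$. They have the same $h$, so they make the same proposal. Hence one of them, say $z'$, accepts and the other rejects. For some $k$ and $j=J_k$ we then have $(x'_j)^2\le R_k<(x''_j)^2$. In particular, $j\in I$.

The constraint $H(z)=h$ is equivalent to $\sum_i x_i(y_i-hx_i)=h$. Change row $j$ of $z'$ by replacing $x'_j$ with $x''_j$ and choosing the response so that the $j$th summand is unchanged. The new dataset lies in the same fibre, differs from $z'$ only in row $j$, and rejects. So $\{j\}$ is a witness, and minimality gives $I=\{J_k\}$.

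**Condition (d) and subsampling.** It follows that $|M_t|$ is at most a sum of $t+1$ independent copies of $N$. Since $\mathbb E[(3/2)^N]\le\mathbb E[e^{\xi^2/4}]=\sqrt2$, Markov's inequality gives, for every dataset,
$$\mathbb P[|M_t|\ge n/2]\le2^{(t+1)/2}(2/3)^{n/2}.$$
This is exponentially small for $t\le2\sqrt n$. Hence (d) holds for large $n$, and the chain is subsampling with $m=\lceil n/2\rceil$, $C_0=2$ and $c_0=1/2$.

**Conditions (a) and (b).** Let $\mathcal G=\{z:\sum_i y_i^2\le2n\}$. Assumption 3.2 follows from the law of large numbers. Fix $z\in\mathcal G$ and $|M|\le n/2$, and put
$$a=\sum_{i\in M}x_iy_i,\qquad b=1+\sum_{i\in M}x_i^2.$$
Cauchy–Schwarz gives $|a|\le2n$ and $|h|\le2$.

Let $V=\sum_{i\notin M}x_i^2$. Given $Z_M$ and all the covariates, $\sum_{i\notin M}x_iy_i$ is $N(0,V)$. So the conditional density of $H$ at $h$ is
$$w(V)=\frac{b+V}{\sqrt{2\pi V}}\,e^{-u^2/(2V)},\qquad u=h(b+V)-a.$$
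By Bayes' formula, the vector $(x_i^2)_{i\notin M}$ has density proportional to $w(V)$ on $[1,2]^{n-|M|}$ under $Q_{M,z}$. On this cube, $V\ge n/2$ and $|u|\le8n$. Therefore
$$(\log w)'(V)=\frac1{b+V}-\frac1{2V}-\frac{hu}V+\frac{u^2}{2V^2}$$
is bounded by an absolute constant. It follows that the density of one coordinate $x_j^2$, given the others, is bounded by an absolute constant. The same bound then holds for the density of $S=b+V$.

Take $\varphi_h(\theta)=\mathbf 1\{|\theta-h|\le n^{-1/2}\}$. Its posterior mean is $2\Phi(\sqrt{S/n})-1$, where $\Phi$ is the standard Gaussian distribution function. On $[n,3n]$, the derivative of this expression in $S$ is at least $c/n$ for an absolute constant $c>0$. For independent draws $Z',Z''$ from $Q_{M,z}$, with corresponding values $S',S''$, we obtain
$$\mathbb P\big[|\Pi_{Z'}(\varphi_h)-\Pi_{Z''}(\varphi_h)|\le n^{-2}\big]\le\mathbb P\big[|S'-S''|\le 1/(cn)\big]=O(1/n),$$
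uniformly in $z$ and $M$. This proves (a), both for the test function and in total variation. Condition (b) follows because its left side is zero.

Finally, $-\log(1-\lambda_z)>1$ for every $z$, whereas the right side of (3.1) tends to zero. ∎

## Appendix D. Proof of Proposition 4.3

Let $\pi_0$ be the prior, let $\Gamma$ bound the Euclidean norms $|x_i|$, and let $h$ be the MLE. We use the standard fact that, for i.i.d. bounded covariates with a density, the logistic MLE almost surely exists for all large $n$ and converges to the true parameter [9, Theorem 2]. When it does not exist, let the chain draw from the prior.

With $\psi(t)=\log(1+e^t)$, define
$$D_i(\theta)=\psi(x_i\cdot\theta)-\psi(x_i\cdot h)-\psi'(x_i\cdot h)\,x_i\cdot(\theta-h),\qquad D=\sum_iD_i.$$
The score vanishes at $h$, so $\Pi_z\propto e^{-D}\pi_0$. Since $0\le\psi''\le1$, we have $0\le D_i(\theta)\le\Gamma^2|\theta-h|^2$. Let $B$ be the ball about $h$ of radius $\rho=n^{-1/2}\log n$, and put $\alpha=(1-n^{-4})/\pi_0(B)$.

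**The chain.** Each step takes one of two branches.

- With probability $1-n^{-4}$, propose $\theta'\sim\pi_0(\cdot\mid B)$. Draw a $\mathrm{Poisson}(n\Gamma^2\rho^2)$ number of independent uniform pairs $(J_k,R_k)\in[n]\times[0,\Gamma^2\rho^2]$. Accept unless $R_k<D_{J_k}(\theta')$ for some $k$.
- With probability $n^{-4}$, read all the data. If the measure $n^4\alpha\,\mathbf 1_{B^c}e^{-D}\pi_0$ has mass at most one, move according to it and stay with the remaining probability. Otherwise stay.

The first branch accepts $\theta'$ with probability $e^{-D(\theta')}$, so it contributes the move measure $\alpha\mathbf 1_Be^{-D}\pi_0$. The total move measure does not depend on the current state, so the kernel is reversible.

**Exactness and gap.** The following statements hold almost surely for all large $n$, with positive constants that do not depend on $n$. Since $h$ converges, $\pi_0(B)$ is of order $\rho^d$. The law of large numbers and the positivity of $\psi''$ on compact sets give $\nabla^2D\succeq\kappa nI$ on $B$.

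The function $D$ is convex and has its minimum $0$ at $h$. Hence $D\ge\kappa(\log n)^2/2$ outside $B$. The mass in the second branch is therefore $O(n^4\rho^{-d}e^{-\kappa(\log n)^2/2})$, which is less than one. Thus $K_z=(1-p)\mathrm{Id}+p\Pi_z$, where
$$\lambda_z=p=\alpha\int e^{-D}\,d\pi_0\ \ge\ \alpha e^{-\Gamma^2}\pi_0\big(\{|\theta-h|\le n^{-1/2}\}\big)\ \ge\ c(\log n)^{-d}.$$

**Cost.** Let $t=\lfloor n/(\log n)^3\rfloor$. The probability of taking the second branch during steps $0,\dots,t$ is at most $n^{-3}$. The number of other reads is dominated by a Poisson variable with mean $O(n/\log n)$, which exceeds $n/2$ with exponentially small probability. Neither bound depends on the starting point. Hence $\tau_z(n-d-1)\ge t$, and the cost is at most $n/(pt)=O((\log n)^{d+3})$. ∎
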